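# How Much Does Extended Persistence Add? Sharp Information and Radius Bounds for Localized Topological Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Localized topological features describe a node by the extended persistence diagram of its $K$-hop neighborhood. Their existing guarantee on random regular graphs uses only node and edge counts, which ordinary persistence already records. In this paper, we determine how much the extension adds. Fix $r\ge3$ and write $K=\frac12\log_{r-1}n+t$, with $\ln\ln n\ll t\ll\ln n$. In a random $r$-regular graph on $n$ nodes, the ordinary diagram of a node carries $(1+o(1))t^2\ln(r-1)$ nats of information, whereas the extended diagram carries $(1+o(1))t^2\ln t$. We also find the sharp radius at which each feature tells all nodes apart. It is given by $t\sim\sqrt{2\log_{r-1}n}$ for ordinary persistence, and by $t\sim2\sqrt{\ln n/\ln\ln n}$ for extended persistence, whatever the degree. The gain comes from the window between the giant-component and connectivity thresholds of a family of Erdős–Rényi graphs inside the neighborhood.

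**Keywords:** Extended Persistent Homology, Graph Representation Learning, Random Regular Graph, Node Identification, Sharp Threshold

## 1 Introduction

Message-passing graph neural networks (GNNs) are bounded by the Weisfeiler–Lehman test (Xu et al., 2019). On a regular graph without attributes, they give every node the same representation. Yan et al. (2025) address this limitation by attaching to each node the extended persistence diagram (EPD) of its $K$-hop *vicinity graph*, filtered by the distance to that node. They prefer extended to ordinary persistence because it gives each loop a death time as well as a birth time.

However, their guarantee for random regular graphs (their Theorem 4) does not use the death times. Its proof reads from the diagram only the *layer counts*: the numbers of nodes and edges in and between the distance layers. On a regular graph, these counts are equivalent to the ordinary diagram. This raises a natural question:

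> *On a typical regular graph, how much information do the death times add, and how many hops do they save?*

We answer both parts. Let $q=r-1$ and $K=\frac12\log_qn+t$. Table 1 covers ordinary persistence, classic extended persistence, and the refined EPD used in the theoretical results of Yan et al. (2025).

| Feature $X$ | Information $H_X$ | Extra hops $\tau_X$ needed to separate all nodes |
|---|---|---|
| $\mathsf{PD}$ (ordinary diagram, or layer counts) | $t^2\ln q$ | $\sqrt{2\log_qn}$ |
| $\mathsf{EPD}^{\rm cl}$ (classic) | $\frac12t^2\ln t$ | $\sqrt{8\ln n/\ln\ln n}$ |
| $\mathsf{EPD}$ (refined) | $t^2\ln t$ | $2\sqrt{\ln n/\ln\ln n}$ |

*Table 1: Each entry is sharp up to a factor $1+o(1)$.*

In summary, we make three contributions:

- **Distribution.** We describe the law of a localized EPD through the cycle ranks of nested Erdős–Rényi multigraphs.
- **Information.** We show that the layer counts account for a vanishing fraction of the information in an EPD.
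- **Radius.** We determine the second-order term of the radius needed to identify almost all nodes, and all nodes. There are radii at which all $n$ EPDs differ, while almost all nodes share just $n^{o(1)}$ ordinary diagrams.

**Outline.** Section 2 reviews related works and Section 3 defines the features. Section 4 states the theorems, whose proofs are given in the appendices.

## 2 Related Works

### 2.1 Distinguishing the nodes of random regular graphs

Bollobás (1982) showed that the layer sizes up to radius $(\frac12+\epsilon)\log_qn$ distinguish all nodes of a random regular graph. His argument underlies the guarantees for distance encodings (Li et al., 2020), nested GNNs (Zhang and Li, 2021), $K$-hop message passing (Feng et al., 2022) and localized EPDs (Yan et al., 2025). These results keep the term $\epsilon\log_qn$.

Mossel and Sun (2015) used the full isomorphism types of the vicinity graphs, and proved that the radius needed to reconstruct the graph is $\frac12\log_q(n\ln n)+O(1)$. Isaev et al. (2026) treat color refinement for growing degree. Neither result determines what survives when a vicinity graph is reduced to a diagram.

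We follow Bollobás in multiplying anti-concentration bounds over the steps of a breadth-first search, and Mossel and Sun in encoding a neighborhood by the collisions of that search.

### 2.2 Expressiveness of persistent homology

Horn et al. (2022) and Immonen et al. (2023) study which graphs persistence can distinguish. Zhang et al. (2022) give conditions and examples under which extended persistence is stronger than ordinary persistence. Diagrams of distance functions on metric graphs were studied by Dey et al. (2015), and Oudot and Solomon (2021) proved injectivity results for generic edge lengths.

The relation between extended persistence and interlevel sets appears in Bendich et al. (2013). Tian and Wang (2019) applied it to distance layers, introduced a half-integer refinement, and proved a central limit theorem for one multiplicity in Erdős–Rényi graphs. Our Lemma 1 is a variant of their recovery formulas. To our knowledge, the information content of a whole localized diagram has not been determined before.

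## 3 Preliminaries

Throughout, $r\ge3$ is fixed, $rn$ is even and $n\to\infty$. We abbreviate "with probability tending to one" to *whp*. The positive constants $c,C$ depend only on $r$ and may change from line to line. For an integer radius $K$, put

$$q=r-1,\quad L=\log_qn,\quad t=K-L/2,\quad I=2K+1,\quad h=\lfloor L/10\rfloor,\quad i_0=\lceil0.9L\rceil .$$

Our probabilistic estimates assume

$$t/\ln L\to\infty,\qquad t/L\to0. \tag{1}$$

### 3.1 Ordinary and Extended Persistent Homology

*Layer $j$* of a node $u$ consists of the nodes at distance $j$ from $u$. The vicinity graph $G_u^K$ is induced by layers $0,\dots,K$.

A node in layer $j$ has filter value $j$. An edge between layers $j$ and $j+1$ has value $j+1$ in the ascending filtration and $j$ in the descending one. An edge inside layer $j$ has value $j$ in both under the *classic* rule. Under the *refined* rule (Yan et al., 2025, Equations (2) and (3)), its values are $j+\frac12$ and $j-\frac12$ respectively.

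Let $A_b$ and $B^a$ be the sublevel and superlevel complexes. The EPD (Cohen-Steiner et al., 2009) is the interval decomposition, over a field, of

$$\cdots\to \mathrm H(A_b)\to\cdots\to \mathrm H(G_u^K)\to\cdots\to \mathrm H(G_u^K,B^a)\to\cdots .$$

Points keep their dimension and type (ordinary, extended or relative). The diagram is thus equivalent to the ranks of all maps in this sequence.

We write $\mathsf{EPD}$ and $\mathsf{EPD}^{\rm cl}$ for the refined and classic diagrams, and $\mathsf{PD}$ for the ordinary diagram of the refined ascending filtration. The symbol $X_u^K$ stands for any of these three features of $u$.

### 3.2 Shell Betti Numbers

For integers $a,i\ge0$, let $z_u(a,i)$ be the first Betti number of the *shell* obtained from $A_{i/2}$ by deleting the layers below $a$. It does not depend on $K$ as long as $i\le2K+1$. Each feature has *rows* $Y_u(i)$ and a set of *active* indices:

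- For $\mathsf{PD}$, the row is $z_u(0,i)$, and every $i$ is active.
- For $\mathsf{EPD}$, the row is $(z_u(a,i))_{a\ge0}$, and every $i$ is active.
- For $\mathsf{EPD}^{\rm cl}$, the row is $(z_u(a,i))_{a\ge0}$ for odd $i$ and $z_u(0,i)$ for even $i$. Only odd $i$ are active.

Call $u$ *plain* if $G_u^h$ is a tree, $z_u(h,I)=0$, and every node in a layer $j<K$ has a neighbor in layer $j+1$.

**Lemma 1.** *In $r$-regular graphs the following hold.*

*(a) The ordinary diagram, the layer counts and the sequence $(z_u(0,i))_{i\le I}$ determine one another.*

*(b) The feature $X_u^K$ determines $Y_u(i)$ for all active $i\le I$.*

*(c) For plain nodes, the rows $(Y_u(i))_{i\le I}$ determine $X_u^{K'}$ for every $K'\le K$.*

**Proof.** (a) Nonempty sublevel complexes are connected, so $\mathsf{PD}$ records exactly the increments $e_i=z_u(0,i)-z_u(0,i-1)$. Let $n_j$, $n_{j,j}$ and $n_{j,j+1}$ count the nodes in layer $j$, the edges inside it, and the edges to the next layer. The claim follows from $n_0=1$, $n_{0,1}=r$ and

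$$n_{j-1,j}=n_j+e_{2j},\qquad n_{j,j}=e_{2j+1},\qquad rn_j=n_{j-1,j}+2n_{j,j}+n_{j,j+1}.$$

(b) Since there are no 2-cells, the kernel of $\mathrm H_1(A_b)\to \mathrm H_1(G_u^K,B^a)$ is $\mathrm H_1(A_b\cap B^a)$. Under the refined rule, $z_u(a,i)=\beta_1(A_{i/2}\cap B^{a-1/2})$. Under the classic rule, $z_u(a,2b+1)=\beta_1(A_b\cap B^a)$.

(c) The rows give the layer counts by (a). In dimension zero, the EPD is the single point $(0,K')$. In dimension one, the maps between sublevel complexes are injective, and their ranks are known.

The rows also give every number $\beta_1(A_b\cap B^a)$. The only case not covered in (b) is the refined rule with integer $a$. Then this number equals $z_u(a,2b)$: layer $a$ contains no edge if $a\le h$, and both numbers vanish if $a>h$.

Finally, let $B\subseteq B'$ be nonempty superlevel complexes. Every component of $B'$ reaches layer $K'$ and so meets $B$. Thus $\mathrm H_0(B',B)=0$, and $\mathrm H_1(G_u^{K'},B)\to \mathrm H_1(G_u^{K'},B')$ is onto. Its rank is the number of edges outside $B'$ minus the number of nodes outside $B'$, which the layer counts give. ∎

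## 4 Information Encoded by Localized EPDs

### 4.1 The law of a diagram

Layer $a\ge1$ of the rooted $r$-regular tree has $\nu_a=rq^{a-1}$ nodes. Put

$$\lambda_i=\frac{rq^{i-1}}{2n}=\Theta(q^{i-L}).$$

Independently for each $i\ge i_0$, let $\Pi_i$ consist of a Poisson$(\lambda_i)$ number of pairs, whose entries are independent uniform nodes of layer $h$. For $i<i_0$, let $\Pi_i$ be empty.

For $a\le h$, define a multigraph $\Gamma(a,i)$ on layer $a$: each pair in $\Pi_1,\dots,\Pi_i$ gives an edge between the ancestors of its entries. Set $Z(a,i)=\beta_1(\Gamma(a,i))$, and set $Z(a,i)=0$ for $a>h$.

**Theorem 2.** *Assume (1), and let $u$ be a fixed node of the $r$-regular configuration multigraph. There is a coupling under which, with probability $1-O(n^{-1/13})$, the node $u$ is plain and $z_u(a,i)=Z(a,i)$ for all $a\ge0$ and $i\le I$.*

### 4.2 Information content

From now on, $G$ is a uniformly random simple $r$-regular graph on $n$ nodes, and $H_X,\tau_X$ are as in Table 1.

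**Theorem 3.** *Assume (1), fix a node $u$, and let $p(x)=\Pr(X_u^K=x)$. Then*

$$\frac{-\ln p(X_u^K)}{H_X}\to1\quad\text{in probability.}$$

Theorem 2 gives the intuition. The graph $\Gamma(a,i)$ is nearly a forest when $\nu_a\gg\lambda_i$, and it is connected when $\nu_a\ll\lambda_i/\ln\lambda_i$. In these regimes its cycle rank says almost nothing beyond its number of edges. About $\log_qt$ values of $a$ lie in between, and each contributes about $\frac12\ln\lambda_i$ nats. Summing over $L\le i\le L+2t$ gives $t^2\ln t$. The main work is to prove that these contributions add up, although they come from the same edges.

### 4.3 The radius of node identification

Say that $X^K$ *identifies* $u$ if $X_u^K\ne X_v^K$ for every $v\ne u$.

**Theorem 4.** *Fix $\delta\in(0,1)$. Whp the following hold.*

*(a) $X^K$ identifies all nodes of $G$ for every $K\ge L/2+(1+\delta)\tau_X$, and for no $K\le L/2+(1-\delta)\tau_X$.*

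*(b) $X^K$ identifies $n-o(n)$ nodes for every $K\ge L/2+(1+\delta)\tau_X/\sqrt2$, and $o(n)$ nodes for every $K\le L/2+(1-\delta)\tau_X/\sqrt2$.*

For example, let $K=\lceil L/2+3\sqrt{\ln n/\ln\ln n}\,\rceil$. Both versions of the EPD then identify every node whp. At the same radius $H_{\mathsf{PD}}=o(\ln n)$. By Theorem 3 and Markov's inequality, whp a set of $n^{o(1)}$ ordinary diagrams covers all but $o(n)$ nodes.

## 5 Conclusion

Just beyond radius $\frac12\log_qn$, almost all the information in a localized EPD is invisible to ordinary persistence. This information reduces the number of extra hops needed to identify the nodes by a factor of order $\sqrt{\ln\ln n}$, which gives an average-case justification for extending persistence. The results are asymptotic and concern exact diagrams at fixed degree. They leave open how much of the gain survives in a persistence image of finite precision.

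## Appendix A. Proof of Theorem 2

We prove a step-by-step version with up to four roots, which Appendix C also needs.

**The configuration model.** Take $n$ nodes with $r$ stubs each and $rn/2$ edge midpoints with two stubs each. Match the two sets of stubs by a uniform bijection. This gives the subdivision of the configuration multigraph. The multigraph is simple with probability bounded away from zero, and is then distributed as $G$ (Bollobás, 1980). We work in this model, since statements that hold whp transfer to $G$.

Call nodes and midpoints *sites*, and let $\ell_u$ be the distance from $u$ in the subdivision. Then $z_u(a,i)$ is the first Betti number of the subgraph induced by $\{2a\le\ell_u\le i\}$.

**The exploration.** Fix a set $S$ of $k\le4$ root nodes. The *height* of a site is $\min_{u\in S}\ell_u$. A site, or a stub at that site, *descends* from $x$ if it is reached from $x$ by a path of increasing height.

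Before step $i$, the *frontier* $F_i$ consists of the unmatched stubs at height $i-1$. Step $i$ matches them, by a uniform injection, to stubs of undiscovered sites. These sites have degree $d_i=2$ for odd $i$ and $d_i=r$ for even $i$. The history $\mathcal F_i$ after step $i$ determines the ball $\{\ell_u\le i\}$ of each root.

A site hit at least twice in a step is a *collision*, and the stubs hitting it *collide*. When the stubs are revealed one at a time, a *repeat* is a stub landing on a site already hit. There are at most twice as many colliding stubs as repeats.

For $i\le I$ we have $|F_i|=O(q^{i/2})\le n^{1/2+o(1)}$ and $\lambda_i\le n^{o(1)}$. We use three facts.

**(E1)** Each stub of $F_i$ is a repeat with conditional probability $O(q^{i/2}/n)$. Hence the number of repeats up to step $i$ is dominated by a sum of independent Bernoulli variables with total mean $O(\lambda_i)$. After $\rho$ repeats in the current step, a stub lands on a site already hit twice with probability $O(\rho/n)$.

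**(E2)** Let $F'\subseteq F_i$ be determined by $\mathcal F_{i-1}$. Suppose that $j$ of its stubs have been revealed and the step has had $\rho$ repeats. The next stub of $F'$ lands on a site already hit by $F'$ with probability

$$\frac{(d_i-1)j+O(\rho)}{rn-O(q^{i/2})}=\frac{(d_i-1)j}{rn}+O\Big(\frac{\rho+n^{o(1)}}n\Big).$$

By (E1), $\mathbb E\rho\le n^{o(1)}$. So, with total error $n^{-1/2+o(1)}$, these events can be coupled to Bernoulli variables of means $(d_i-1)j/(rn)$, each independent of everything revealed before it. A sum of independent Bernoulli$(\theta_j)$ variables is within total variation distance $\sum\theta_j^2$ of the Poisson law with the same mean (Le Cam, 1960). This error is again at most $n^{-1/2+o(1)}$.

**(E3)** Condition on $\mathcal F_{i-1}$ and on the sizes of the collisions of step $i$. By symmetry, the colliding stubs, listed collision by collision in random order, form a uniform sample without replacement from $F_i$.

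**Tame histories.** Call a history *tame* if:

- there is no collision before step $i_0$;
- each step has at most $n^{1/200}$ collisions, all of size two;
- no two colliding stubs, from any steps, descend from the same node of height $2h$.

Up to height $2h$, a tame history consists of disjoint complete trees $T_u$, $u\in S$. We identify each with the tree of Section 4.1 by ordering the stubs. The *record* of $u$ at step $i$ lists the pairs of leaves of $T_u$ that are joined by a collision of that step.

**Lemma 5.** *Given a tame history through step $i-1$, where $i\le I$, step $i$ can be coupled with $k$ independent copies of $\Pi_i$ so that, with probability $1-O(n^{-1/12})$, the history stays tame and the records equal these copies.*

**Proof.** For $i<i_0$, a collision has probability $O(n^{-0.1})$ by (E1).

Let $i\ge i_0$. Call a leaf *used* if an earlier colliding stub descends from it. At most $n^{0.01}$ of the $k\nu_h=\Theta(n^{0.1})$ leaves are used. Each unused leaf has exactly $q^{\lceil i/2\rceil-h}$ descending frontier stubs, and each used leaf has at most that many. Hence

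$$|F_i|=(1-O(n^{-0.09}))\,krq^{\lceil i/2\rceil-1},\qquad \frac{d_i-1}{rn}\binom{|F_i|}2=(1-O(n^{-0.09}))\,k^2\lambda_i .$$

By (E1) and (E2), up to an error $n^{-0.09+o(1)}$, all collisions have size two and their number $m$ is Poisson$(k^2\lambda_i)$. This variable exceeds $n^{1/200}$ with probability $n^{-\omega(1)}$.

By (E3), with error $O(m^2n^{-0.09})$, the leaves from which the $2m$ stubs descend are distinct, unused, and equal to independent uniform leaves. Poisson thinning shows that the pairs falling inside the individual trees are independent copies of $\Pi_i$. The total error is $n^{-0.09+o(1)}$. ∎

**Lemma 6.** *If the history is tame through step $I$, then each root $u$ is plain, and $z_u(a,i)$ is obtained from its records as $Z(a,i)$ is obtained from $(\Pi_j)$.*

**Proof.** At each step, the explored graph above height $2h$ consists of disjoint tree-shaped pieces. Each piece is attached to one unused leaf, or to the two leaves of one collision.

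An explored path from $u$ to another tree $T_v$ must climb to a collision and descend again. Its length is at least $2i_0-2h>I$. Thus every cycle in $\{\ell_u\le i\}$ lies in $T_u$ together with the pieces attached twice to $T_u$. On these parts, $\ell_u$ is the height.

For $a\le h$, contract each component of $T_u$ between layers $a$ and $h$, and replace each twice-attached piece by an edge. This preserves $\beta_1$ and gives $\Gamma(a,i)$. Since $\Gamma(h,I)$ is a matching, $z_u(a,i)=0$ for $a\ge h$. Clearly $G_u^h$ is a tree.

It remains to exclude a node $x$ in a layer $j<K$ with no neighbor in layer $j+1$. Define the *excess* of a site other than $u$ as its number of edges to sites of smaller $\ell_u$, minus one. In the ball $\{\ell_u\le I\}$, the excesses sum to $z_u(0,I)$, which is the number of recorded collisions. So these collisions have excess one, and all other sites have excess zero. But $x$ and its adjacent midpoints would have total excess at least $r-1\ge2$. Two collisions would then be within distance two, which is impossible because they lie in different pieces at heights at least $i_0$. ∎

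Theorem 2 follows by taking $S=\{u\}$ and summing the errors over the $I=O(\ln n)$ steps. ∎

## Appendix B. Proof of Theorem 3

Write $H=H_X$. We show that few values of the feature are typical, and that no typical value is much more likely than $e^{-H}$.

### B.1 Few values are typical

**Lemma 7.** *There is a set $\mathcal T$ of at most $e^{(1+o(1))H}$ sequences such that whp a fixed node $u$ is plain and $(Y_u(i))_{i\le I}\in\mathcal T$.*

**Proof.** By Theorem 2 we may work with $Z$. The expected number of edges of $\Gamma(a,i)$ lies in $[\lambda_i,2\lambda_i]$ for $i\ge i_0$. Whp no pair appears at the steps with $\lambda_i<1/t$. Consider the remaining $O(t)$ steps, and split the entries with $1\le a\le h$ into three classes.

*Connected entries: $\nu_a\le\lambda_i/(3t\ln q)$.* Since $\lambda_i\le q^{2t+1}$, a union bound over cuts shows that $\Gamma(a,i)$ is disconnected with probability at most

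$$\sum_{j\ge1}(\nu_ae^{-\lambda_i/\nu_a})^j=O(q^{-t}).$$

There are $O(t^2)$ such entries. Whp they all satisfy $Z(a,i)=Z(0,i)-\nu_a+1$.

*Sparse entries: $\nu_a\ge8\lambda_i$.* Counting cycles, including loops and double edges, gives

$$\mathbb EZ(a,i)\le\sum_{j\ge1}(4\lambda_i/\nu_a)^j\le8\lambda_i/\nu_a .$$

The sum of all these entries has mean $O(t)$, so whp it is at most $t\ln t$. They occupy $O(tL)$ positions. By (1), this leaves $(CtL)^{t\ln t}=e^{o(t^2\ln t)}$ possibilities.

*Window entries: all others.* There are at most $\log_qt+O(1)$ of them for each $i$.

The Poincaré inequality for a Poisson process bounds the variance of a functional by the expected squared effect of adding one point, integrated against the intensity (Last and Penrose, 2017, Chapter 18). Adding a pair changes $Z(a,i)$ by at most one, so $\operatorname{Var}Z(a,i)\le2\lambda_i$.

By Chebyshev's inequality, whp all $O(t\ln t)$ window entries and all entries $Z(0,i)$ lie within $t\sqrt{\lambda_i}$ of their means. Moreover,

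$$\sum_i\ln\big(2t\sqrt{\lambda_i}+1\big)=t^2\ln q+O(t\ln t).$$

For $\mathsf{PD}$, one entry per step must be specified. For $\mathsf{EPD}$, we specify $\log_qt+O(1)$ entries per step, together with the sparse entries. For $\mathsf{EPD}^{\rm cl}$, window entries are needed only at odd steps, which give asymptotically half of the sum. In each case there are at most $e^{(1+o(1))H}$ possibilities. ∎

### B.2 Each row is spread out

The error in Theorem 2 is too large for a union bound over pairs of nodes. We therefore argue directly in the exploration, allowing the roots to be close to each other.

Put $R=202$. A node is *private* to $u\in S$ if it is at distance $R$ from $u$ and farther from every other root. Call $u$ *exposed* if it has at least $200$ private nodes.

**Lemma 8.** *If $G_u^{2R}$ is simple, has at most one cycle and contains at most one other root, then $u$ is exposed.*

**Proof.** Since $r\ge3$, deleting $u$ from $G_u^{2R}$ leaves at least two components. Choose one containing no root. Its nodes in layer $R$ are private, because a path of length at most $R$ from another root would stay in $G_u^{2R}$ and pass through $u$.

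Take the graph induced by $u$ and layers $1,\dots,R$ of this component. It is connected and has at most one cycle, so it has at least as many leaves as nodes of degree at least three. Its nodes in layers $1,\dots,R-1$ have degree $r$, and there are at least two of them. Hence it has a leaf in layer $R$. It therefore has at least $R-1$ nodes of degree $r$, and at least $R-2$ leaves in layer $R$. ∎

Fix $\epsilon\in(0,1)$. Call $i$ *late* if it is active and $L+\epsilon t\le i\le I$. Put $p_i=\lambda_i^{-1/2}$ for $\mathsf{PD}$, and $p_i=\lambda_i^{-(\log_qt)/2}$ for the two EPDs. In all three cases,

$$\prod_{i\text{ late}}p_i=e^{-(1-\epsilon^2/4+o(1))H}. \tag{2}$$

**Lemma 9.** *Let $\emptyset\ne S'\subseteq S$. There are events $\mathcal G_i\in\mathcal F_{i-1}$, for late $i$, with the following properties.*

*(a) The probability that all roots of $S'$ are exposed and some $\mathcal G_i$ fails is $O(n^{-10})$.*

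*(b) For each $u\in S'$, let the target $y_u$ be a fixed value or the $i$-th row of a root outside $S'$. Then, uniformly on $\mathcal G_i$ and over late $i$,*

$$\Pr\big(Y_u(i)=y_u\text{ for all }u\in S'\mid\mathcal F_{i-1}\big)\le p_i^{|S'|-o(1)}.$$

**Proof.** Fix a late $i$ and write $\lambda=\lambda_i$. We have $\ln\lambda\ge c\epsilon t$, so $t,L\le\lambda^{o(1)}$ by (1). Call a probability *negligible* if it is $O(e^{-\lambda^{1/4}})$. Such a probability is both $O(n^{-11})$ and $o(p_i^4)$.

The event $\mathcal G_i$ is the intersection, over $u\in S'$, of the properties of the history through step $i-1$ established in Steps 1–3.

**Step 1: a part of the frontier belonging to $u$ alone.** By (E1), there are fewer than $100$ repeats before step $i_0$, except with probability $O(n^{-10})$. This exceptional event is the same for all $i$, and all other exceptional events below are negligible. In particular, we may assume that at most $C\lambda$ stubs collide before step $i$.

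Suppose that a colliding stub descends from a private node. Then an earliest such stub descends from no other node of height $2R$. Hence an exposed root $u$ has a private node $x_u$ none of whose descending stubs collides before step $i_0$. Choose the first such node.

Call $x_u$, and its descendants reached without entering a collision, *pure* for $u$. Use the same word for their stubs. Every shortest path from $S$ to a pure site passes through $x_u$. Pure sites are therefore strictly closer to $u$ than to any other root. Consequently:

> $(*)$ The edges formed by the stubs of $F_i$ that are pure for $u$ lie in no ball $\{\ell_v\le i\}$ with $v\in S\setminus\{u\}$.

Let $R\le a\le3t$. There are $q^{a-R}$ pure nodes in layer $a$. Without collisions, each would have $q^{\lceil j/2\rceil-a}$ descending stubs in $F_j$. A stub that collides at step $i_0$ or later removes at most a fraction $n^{-0.45+o(1)}$ of them. Thus, for $i_0\le j\le i$, each of these nodes has $(1-o(1))q^{\lceil j/2\rceil-a}$ pure descending stubs in $F_j$. In particular $|F_j|=\Theta(q^{j/2})$.

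We also note that each step $j\in\{i-1,i\}$ has at most $C\lambda$ colliding stubs and at least $c\lambda$ collisions of size two, except with negligible conditional probability. The upper bound follows from (E1). While it holds, each stub in the second half of $F_j$ creates a collision of size two with probability at least $c|F_j|/n$. Each stub enlarges an existing collision with probability $O(\lambda/n)$. Since $|F_j|^2/n=\Theta(\lambda)$ and $|F_j|\lambda/n=o(1)$, Chernoff bounds give the lower bound.

**Step 2: many isolated cones.** Define

$$a_0=\Big\lceil\log_q\frac{\lambda\ln t}t\Big\rceil,\qquad a_1=\Big\lfloor\log_q\frac\lambda{\ln t}\Big\rfloor,\qquad W=a_1-a_0,\qquad\mu=\lambda q^{-a_0}.$$

For large $n$ we have $R\le a_0<a_1\le3t$. Also $W=(1-o(1))\log_qt$, $q^W\le t$, and $1\le\mu\le t/\ln t=o(\ln\lambda)$.

A *cone* consists of a pure node of layer $a_0$ and its descendants. It is *intact* as long as none of its stubs has collided. Before step $i_0$ there are $q^{a_0-R}$ intact cones.

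Condition on the collision sizes of a step $j\in[i_0,i-1]$, with $m_j\le C\lambda$ colliding stubs. An intact cone holds a fraction $O(q^{-a_0})$ of $F_j$. By (E3), it stays intact with probability at least $\exp(-Cm_jq^{-a_0})$.

Changing one sampled stub changes the number of intact cones by $O(1)$. By Azuma's inequality for sampling without replacement, this number is within $\lambda^{2/3}$ of its conditional mean, except with probability $2e^{-c\lambda^{1/3}}$. We iterate over at most $L$ steps and use $\sum_jm_j\le C\lambda$. Except with negligible probability, the number of cones intact before step $i$ is at least

$$q^{a_0-R}e^{-C\mu}-L\lambda^{2/3}=\lambda^{1-o(1)}.$$

From now on, "intact" refers to this moment.

**Step 3: a giant component.** Let $N=q^{a_1-R}\le\lambda/\ln t$ be the number of pure nodes in layer $a_1$. Join two of them if a collision of size two at step $i-1$ consists of pure stubs descending from them.

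Fix a bipartition with both sides of size at least $N/3$. By Step 1 and (E3), each successive collision of size two crosses it with conditional probability at least $c$. So all such bipartitions are crossed, except with the negligible probability $2^Ne^{-c\lambda}$. Some component then has at least $N/3$ nodes, since otherwise components could be grouped into an uncrossed bipartition of this kind.

Let $Q$ be the set of pure stubs of $F_i$ descending from this component. Then $|Q|\ge c|F_i|$. The sites carrying $Q$ are connected to one another inside $\{2a_1\le\ell_u\le i-1\}$. Every node of the component has a descending stub that has collided, so these sites and the connecting paths avoid all intact cones.

This completes the definition of $\mathcal G_i$ and proves (a). We now fix a history in $\mathcal G_i$ and study step $i$.

**Step 4: many cones attach twice to the giant.** Call an intact cone *special* if exactly two of its stubs collide at step $i$, each in a collision of size two with a stub of $Q$.

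Condition on collision sizes satisfying the bounds of Step 1. Fix an intact cone and two collisions of size two. By (E3), with probability at least $cq^{-2a_0}e^{-C\mu}$, their first stubs lie in the cone, their second stubs lie in $Q$, and no other colliding stub lies in the cone.

These events are disjoint for different choices of the two collisions, and there are at least $c\lambda^2$ choices. So the cone is special with probability at least $c\mu^2e^{-C\mu}=\lambda^{-o(1)}$. Azuma's inequality applies as in Step 2. Except with negligible conditional probability, there are $J\ge\lambda^{1-o(1)}$ special cones.

**Step 5: resampling the death times.** Precompose the injection of step $i$ with independent uniform permutations of the frontier stubs of each intact cone, for all $u\in S'$. This preserves the law of the step and the set of special cones. By $(*)$, the permutations belonging to $u$ change the $i$-th row of no other root. Condition on the original injection and on the permutations of the nonspecial cones. The targets $y_u$ are now fixed.

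The two colliding stubs of a special cone form a uniform pair among its $g=q^{\lceil i/2\rceil-a_0}$ frontier stubs, independently for different cones. Let $\xi$ be the largest $a\in[a_0,a_1]$ for which they descend from a common node of layer $a$. Then

$$\Pr(\xi\ge a)=\frac{gq^{a_0-a}-1}{g-1}\qquad(a_0\le a\le a_1).$$

Each of the $W+1$ values of $\xi$ thus has probability at least $q^{-W}/2\ge1/(2t)$.

Fix $a\in[a_0,a_1]$ and consider the shell $\{2a\le\ell_u\le i\}$. Delete the sites of height less than $i$ in the special cones. What remains does not depend on the permutations, and it contains all collisions of the special cones in the component of $Q$.

Putting a special cone back adds one tree for each of its nodes in layer $a$. Apart from edges to otherwise isolated sites, these trees are attached by just two edges, both to the component of $Q$. This creates one independent cycle if the two edges leave the same tree, and none otherwise. Therefore

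$$z_u(a,i)=\kappa_a+\#\{\text{special cones with }\xi\ge a\}\qquad(a_0\le a\le a_1),$$

where $\kappa_a$ is fixed by the conditioning.

For either EPD, the row $Y_u(i)$ thus determines the multinomial vector that counts the values of $\xi$. This vector is distributed as $W+1$ independent Poisson variables, each of mean at least $J/(2t)$, conditioned on their sum being equal to its mean $J$. A Poisson$(x)$ variable has point probabilities at most $x^{-1/2}$, and a Poisson$(J)$ variable equals $J$ with probability at least $1/(e\sqrt J)$. Hence

$$\Pr(Y_u(i)=y_u)\le e\sqrt J\,(2t/J)^{(W+1)/2}\le\lambda^{-(1/2-o(1))W}=p_i^{1-o(1)}.$$

The permutations for different roots are independent, which proves (b) for both EPDs.

**Step 6: ordinary persistence.** First reveal the stubs of $F_i$ that are pure for no root of $S'$. By $(*)$, this fixes the targets. Then reveal the pure stubs, root by root.

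Let $F'_u$ be the set of frontier stubs at sites with $\ell_u=i-1$. A pure stub of $u$ raises $z_u(0,i)$ by one exactly when it lands on a site already hit by $F'_u$, and it affects no other root. There are at least $cq^{i/2}$ pure stubs for each $u\in S'$.

By (E2), the resulting increments are, up to an error $n^{-1/2+o(1)}$, independent Poisson variables with means at least $c\lambda$. They are also independent of the first stage. The probability in (b) is therefore at most $(C\lambda^{-1/2})^{|S'|}+n^{-1/2+o(1)}$, which suffices since $\lambda=n^{o(1)}$. ∎

Let $\mathcal G=\bigcap_i\mathcal G_i$. Multiplying the conditional bounds and using (2), we obtain for large $n$

$$\Pr\big(\mathcal G,\text{ and each root of }S'\text{ meets its target at every late step}\big)\le e^{-(1-\epsilon)|S'|H}. \tag{3}$$

### B.3 Completing the proof

By Lemmas 1(c) and 7, whp $X_u^K$ lies in a fixed set of at most $e^{(1+o(1))H}$ values. Those with $p(x)<e^{-(1+\epsilon)H}$ have total probability $o(1)$.

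At most $e^{(1-2\epsilon)H}$ values have $p(x)>e^{-(1-2\epsilon)H}$. By Lemma 1(b), each of them prescribes all active rows. Take $S=S'=\{u\}$. Whp $u$ is plain, hence exposed, and $\mathcal G$ holds. By (3), these values have total probability $O(e^{-\epsilon H})+o(1)=o(1)$. Since $\epsilon$ is arbitrary, Theorem 3 follows. ∎

## Appendix C. Proof of Theorem 4

If $t\sim\gamma\tau_X$ for a constant $\gamma>0$, then (1) holds and

$$H=(2\gamma^2+o(1))\ln n. \tag{4}$$

**Above the thresholds.** Let $\mathcal B$ be the event that the graph is simple and every $G_u^{2R}$ has at most one cycle. It holds whp for $G$, because whp no subgraph of bounded size has more edges than nodes (see Wormald, 1999).

For $u\ne v$, apply Lemma 8, Lemma 9 and (3) with $S=\{u,v\}$ and $S'=\{u\}$. This gives

$$\Pr(\mathcal B,\text{ and }u,v\text{ have the same active rows})\le e^{-(1-\epsilon)H}+O(n^{-10}).$$

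Choose $\epsilon$ small in terms of $\delta$, and let $K=\lceil L/2+\gamma\tau_X\rceil$. By (4), the expected number of such pairs is $o(1)$ for $\gamma=1+\delta$, and $o(n)$ for $\gamma=(1+\delta)/\sqrt2$. By Lemma 1(b), nodes with different active rows have different features at radius $K$ and at every larger radius. Markov's inequality gives the positive halves of (a) and (b).

**Below the threshold in (b).** Let $K=\lfloor L/2+(1-\delta)\tau_X/\sqrt2\rfloor$. By (4), the set $\mathcal T$ of Lemma 7 has size $o(n)$. Whp all but $o(n)$ nodes are plain and have their rows in $\mathcal T$. By Lemma 1(c), at most $|\mathcal T|$ of these nodes are identified at any radius up to $K$.

**Below the threshold in (a).** Let $K=\lfloor L/2+(1-\delta)\tau_X\rfloor$ and $\epsilon=1/100$. Let $\mathcal A_{uv}$ be the event that $u$ and $v$ are plain, are at distance more than $4R$, and have the same rows for all $i\le I$. By Lemma 1(c), it suffices to show that whp some $\mathcal A_{uv}$ occurs.

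Let $\pi$ be the probability that two roots in *independent* configurations are plain and have the same rows. Lemma 7, the Cauchy–Schwarz inequality and (4) give

$$\pi\ge\frac{1-o(1)}{|\mathcal T|}\ge e^{-(1+o(1))H},\qquad n^2\pi\to\infty. \tag{5}$$

**Lemma 10.** *For distinct nodes $u,v,w,x$,*

$$\Pr(\mathcal A_{uv})=(1+o(1))\pi,\qquad\Pr(\mathcal A_{uv}\cap\mathcal A_{wx})=(1+o(1))\pi^2,\qquad\Pr(\mathcal A_{uv}\cap\mathcal A_{uw})\le n^{0.05}\pi^2 .$$

**Proof.** On the third event, $v$ and $w$ are exposed in $S=\{u,v,w\}$ by Lemma 8. By (3) with $S'=\{v,w\}$, the event has probability at most $e^{-2(1-\epsilon)H}+O(n^{-10})$. The claimed bound follows from (5) and $H\le2\ln n$.

Now let $\mathcal A$ be the first or second event, with $k=2$ or $k=4$ roots. On $\mathcal A$, each root is within distance $2R$ of at most one other root, since the two roots of a pair are more than $4R$ apart. So all roots are exposed. Let $S'$ contain one root from each pair.

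Run the joint exploration of the $k$ roots alongside $k$ single-root explorations in independent configurations. Let $\mathcal A'$ be the counterpart of $\mathcal A$ for the latter, so that $\Pr(\mathcal A')=\pi^{k/2}$.

Say that the coupling *fails* when some history ceases to be tame or two corresponding records differ. Until then, Lemma 5 lets us couple each step so that failure has conditional probability $O(n^{-1/12})$. After a failure, continue the two sides independently. Given the combined past, each side always makes its next step with its own transition law. If no failure occurs, Lemma 6 shows that $\mathcal A$ holds exactly when $\mathcal A'$ does.

Consider the event that $\mathcal A$ and $\mathcal G$ hold and the first failure occurs at step $j$. We bound its probability by successive conditioning, using the failure bound at step $j$ and Lemma 9(b) at every other late step. This gives

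$$O(n^{-1/12})\prod_{i\text{ late},\ i\ne j}p_i^{k/2-o(1)}\le n^{-1/12+o(1)}e^{-(1-\epsilon)kH/2},$$

because a single factor satisfies $1/p_j\le e^{O(t\ln t)}=n^{o(1)}$. Lemma 9 does not require tameness, so it remains valid after the failure.

The same bound holds for $\mathcal A'$. There we apply Lemma 9 to the single-root exploration of each root in $S'$, with its own good events, after conditioning on the current step of its partner.

Summing over $j\le I$ and using Lemma 9(a), we get

$$|\Pr(\mathcal A)-\pi^{k/2}|\le n^{-1/12+o(1)}e^{-(1-\epsilon)kH/2}+O(n^{-10}).$$

Since $e^{\epsilon kH/2}\le n^{0.04}$, the right side is $o(\pi^{k/2})$ by (5). ∎

Let $M$ count the unordered pairs for which $\mathcal A_{uv}$ holds. By Lemma 10 and (5), $\mathbb EM\sim n^2\pi/2\to\infty$ and

$$\mathbb EM^2\le\mathbb EM+O(n^{3.05}\pi^2)+(1+o(1))(\mathbb EM)^2=(1+o(1))(\mathbb EM)^2 .$$

Chebyshev's inequality gives $M>0$ whp, which completes the proof of Theorem 4. ∎
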